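# Finite-field pooling at the saturation point: an elementary proof of the sample complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Seong studied the recovery of a $K$-sparse vector in $\mathbb F_q^N$ from the sums over random pools of size $d^*=(N/(2K))\ln q$. His main theorem states that a lower and an upper bound on the number of pools both have order $K\log_q(N/K)$, with a gap that tends to 2 as $q\to\infty$. We prove the theorem by comparing both bounds with the single quantity $L=K\log_q(Nq/K)$. We also give an elementary proof of the recovery statement behind it, without Fano's inequality and without the original assumption that pooled sums are uniform. That statement needs a correction, because every nonzero entry must fall in some pool. For error probability $\epsilon\to0$ with $\ln(1/\epsilon)=o(K)$, the sample complexity is $\max\{L,\,2K\log_q(K/\epsilon)\}$ up to a factor that tends to 2 as $q\to\infty$. All field sizes with $\ln q=o(K)$ are covered.

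**Keywords:** community state inference; finite fields; sparse recovery; subset sums; MAP decoding

**Mathematics Subject Classification:** 60C05, 94A15, 94B05

## 1. Introduction

### 1.1. Background and motivation

When few members of a population are in an unusual state, measuring groups can be much cheaper than measuring individuals. In the model that Seong [1] calls community state inference, states lie in $\mathbb F_q$, exactly $K$ of the $N$ states are nonzero, and each observation is the sum over a random pool of $d$ members. Small pools often miss all the nonzero states. Seong identified $d^*=(N/(2K))\ln q$ as the pool size beyond which there is little to gain.

### 1.2. Research gap

The main result of [1], Theorem 6.4, compares two expressions $M_{LB}$ and $M_{UB}$ at $d^*$. The first comes from entropy estimates and Fano's inequality. The second comes from a union bound maximized over the weight of the error vector. That step treats the sum of an error vector over a pool meeting its support as uniform on $\mathbb F_q$ [1, Assumption 5.2]. This can be far from true: in characteristic 2, every pooled sum of a $0/1$ vector is 0 or 1.

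### 1.3. Problem statement

We look for a direct proof, from the model alone, that the necessary and sufficient numbers of pools at $d^*$ agree up to a factor tending to 2.

### 1.4. Contributions

(C1) *The theorem of [1] (Theorem 6.2(a)).* Both $M_{LB}$ and $M_{UB}$ are asymptotic to explicit multiples of $L$. The proof is one paragraph, covers the whole regime of [1], and does not depend on Sections 4 and 5.

(C2) *Necessity by counting (Theorem 4.2).* The lower bound $L$ follows because there are only $q^M$ observation vectors.

(C3) *Sufficiency without the uniformity assumption (Theorem 5.3).* Two short lemmas and a union bound over supports give the factor 2 for the actual sample complexity (Theorem 6.2(b)).

### 1.5. Scope and limitations

(i) Two claims of [1] fail in part of its regime. The expressions have order $K\log_q(N/K)$ only when $\ln q=O(\ln(N/K))$, which includes every fixed $q$. Also, $M_{UB}$ pools do not always suffice. We prove the corrected statements and give counterexamples in Remark 6.3.

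(ii) Theorem 6.2(b) assumes $\ln(1/\epsilon)=o(K)$. Remark 6.4 shows that its conclusion is false if this is simply dropped.

(iii) We work only at the saturation point. We do not optimize the constants in Theorem 6.2(b) for small $q$, and we do not consider decoding time.

### 1.6. Paper organization

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 prove the two bounds, and Section 6 proves the main theorem. Section 7 gives a numerical check, and Section 8 concludes.

## 2. Related work

### 2.1. Finite-field sparse recovery

Draper and Malekpour [2] obtained error exponents for uniformly random matrices. Seong and Lee [3] and Li, Bassi and Kieffer [4] also treated sparse matrices whose nonzero entries are uniform on $\mathbb F_q\setminus\{0\}$. For those matrices, the probability that a row annihilates a vector depends only on the vector's weight. This fails for $0/1$ matrices when $q>2$, so we use the randomness of the state instead.

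### 2.2. Group testing and parity queries

The counting bound is standard in group testing [5]. Treating near and far candidates separately is also standard [4, 6, 7]. The obstruction from unobserved coordinates is the coupon-collector argument. Chung, Lee, Kim and Hero [8] used it for binary parity queries, where the sample complexity is likewise the maximum of a counting term and a coverage term. Our treatment of near candidates is the unique-neighbor argument for expander codes [9].

### 2.3. Random matrices

Two tools come from the study of ranks of random matrices. One is Odlyzko's bound on the number of cube vertices in a subspace [10]. The other is exposing rows one at a time, which goes back to Komlós [11]. See [12] for their use over finite fields. We prove the versions we need.

### 2.4. Positioning of the present work

The only earlier proof of the theorem known to us is that of [1]. Table 1 compares the two.

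**Table 1.** Ingredients of the two proofs.

| Step | Seong [1] | This work |
|---|---|---|
| Lower bound of order $L$ | Row entropy, chain rule, Fano's inequality, Stirling-type estimate | Counting |
| Pooled sums | Assumed uniform | Bounded by Markov's inequality |
| Upper bound | Maximization over $2K$ error weights | Two cases, near and far |
| Comparison | Expansions of the two expressions | Normalization by $L$ |

## 3. System model and problem formulation

**Definition 3.1** (Observation model). The state $\mathbf x$ is uniform on the set $\mathcal X$ of vectors in $\mathbb F_q^N$ with exactly $K$ nonzero entries. Its support is $S$. The pools are $M$ uniform $d$-subsets of $[N]$, independent of each other and of $\mathbf x$. Their indicator vectors are the rows of $\mathbf A$. A decoder sees $\mathbf A$ and $\mathbf y=\mathbf A\mathbf x$, and $P_e$ is the probability that it does not output $\mathbf x$. The *sample complexity* $M^*$ is the least $M$ for which some decoder has $P_e\le\epsilon$.

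**Assumption 3.2** (Asymptotic regime). Throughout,
$$K\to\infty,\qquad K/N\to0,\qquad \ln q=o(K),\qquad \epsilon\to0,\qquad d=\lceil d^*\rceil .$$
The field size may vary with $N$. Inequalities in asymptotic arguments are meant for all large $N$.

We write
$$L=K\log_q\frac{Nq}{K},\qquad U=2K\log_q\frac K\epsilon,\qquad p=\frac dN .$$
A pool misses a given $t$-set with probability
$$\alpha_t=\binom{N-t}{d}\Big/\binom Nd=\prod_{i=0}^{t-1}\Big(1-\frac d{N-i}\Big).\tag{3.1}$$
Since $d^*\to\infty$, we have, uniformly for $t\le2K$,
$$\frac{\ln q}{2K}\le p\sim\frac{\ln q}{2K}\to0,\qquad e^{-(1+o(1))pt}\le\alpha_t\le e^{-pt}.\tag{3.2}$$

## 4. Information-theoretic lower bound

### 4.1. Auxiliary lemma

The following lemma serves only to show that the correction term $U$ is necessary. Put $g=1$ if $q\ge3$, and $g=2$ if $q=2$.

**Lemma 4.1** (Coverage). *Let $N\ge2K$ and $\mu=K\alpha_g^M$. Every decoder has $P_e\ge\mu/(2+2\mu)$.*

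*Proof.* Given $\mathbf x$, choose $K$ disjoint $g$-sets, each containing exactly one point of $S$. Let $Y$ count those missed by all pools. Then $\mathbb EY=\mu$. Since $\alpha_{2g}\le\alpha_g^2$ by (3.1), we have $\mathbb EY^2\le\mu+\mu^2$. Cauchy–Schwarz gives $\Pr(Y>0)\ge\mu/(1+\mu)$.

If $Y>0$, another state in $\mathcal X$ has the same observations: change the missed nonzero value if $q\ge3$, or move it within its pair if $q=2$. Among two or more equally likely states with the same observations, a decoder fails on at least half. □

### 4.2. Main result: lower bound

**Theorem 4.2.** $M^*\ge(1-o(1))\max\{L,U/g\}$.

*Proof.* For each $\mathbf A$, a decoder is correct on at most $q^M$ states. So $P_e\le\epsilon$ requires
$$q^M\ge(1-\epsilon)\binom NK(q-1)^K\ge(1-\epsilon)\Big(\frac{Nq}{2K}\Big)^K=q^{(1-o(1))L}.$$
By Lemma 4.1 it also requires $K\alpha_g^M\le3\epsilon$. By (3.2), this gives $M\ge(1-o(1))U/g$. □

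## 5. Upper bound via MAP decoding

### 5.1. Error event and auxiliary lemmas

A *candidate* is a vector $\mathbf z\ne\mathbf x$ with at most $K$ nonzero entries. It *survives* if $\mathbf A\mathbf z=\mathbf y$. If no candidate survives, maximum a posteriori (MAP) decoding returns $\mathbf x$.

Put $r=d/(N-2K-d)$, so that $r\sim p$. Give a set $F$ the *mass* $r^{|F|}$, and give a family of sets the sum of the masses of its members. In this section $\delta$ is a parameter, bounded away from zero, with
$$\tfrac12q^{-1/8}\le\delta\le\tfrac12 .$$

**Lemma 5.1** (One pool). *Let $R$ be a random pool, and let $D,E$ be disjoint sets with $|D\cup E|\le2K$. Suppose that an event forces $R\cap D$ to lie in a family that depends only on $R\cap E$ and has mass at most $Z$. Then the event has probability at most $Ze^{-p|D|}$.*

*Proof.* Let $W=D\cup E$. For $G\subseteq W$ we have $\Pr(R\cap W=G)=\binom{N-|W|}{d-|G|}/\binom Nd$. Adding a point to $G$ multiplies this by at most $r$. Hence, for $G\subseteq E$ and $F\subseteq D$,
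$$\Pr(R\cap W=G\cup F)\le r^{|F|}\Pr(R\cap W=G).$$
Summing over the allowed $F$ and then over $G$ gives at most $Z\alpha_{|D|}\le Ze^{-p|D|}$. □

**Lemma 5.2** (Subset sums). *With probability $1-e^{-\Omega(K)}$, every family*
$$\mathcal F_c=\Big\{F\subseteq S:\sum_{i\in F}x_i=c\Big\},\qquad c\in\mathbb F_q,$$
*has mass at most $e^{9\delta^2}$.*

*Proof.* Fix $S$, identify its subsets with their indicator vectors in $\mathbb F_q^S$, and let $j=\lfloor\delta^2/r\rfloor$. In an affine subspace of dimension at most $j$, some set of at most $j$ coordinates determines all the others. The sets lying in such a subspace therefore have total mass at most $(1+r)^j\le e^{\delta^2}$.

Let $Y$ be the sum of $r^{|F_0|+\dots+|F_j|}$ over all affinely independent tuples $(F_0,\dots,F_j)$ on which $\mathbf x$ has equal sums. For a given tuple, equality of the sums imposes $j$ independent linear equations on $(x_i)_{i\in S}$. These determine $j$ entries from the others, so they hold with probability at most $(q-1)^{-j}$. Thus
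$$\mathbb EY\le(1+r)^{K(j+1)}(q-1)^{-j}\le q\,\big(2e^{rK}/q\big)^{j+1}.$$

Suppose some $\mathcal F_c$ has mass above $e^{9\delta^2}$. Choose $F_0,\dots,F_j$ from it in turn, each outside the affine hull of the earlier ones. At every step the available sets have mass at least $e^{9\delta^2}-e^{\delta^2}\ge8\delta^2\ge2q^{-1/4}$. Hence $Y\ge(2q^{-1/4})^{j+1}$. Since $rK\sim\frac12\ln q$, Markov's inequality bounds the probability of this by
$$q\cdot q^{-(1/4-o(1))(j+1)}\le\exp\big(\ln q-(\tfrac12-o(1))\delta^2K\big)=e^{-\Omega(K)}.\qquad\square$$

### 5.2. Main result: upper bound

**Theorem 5.3.** *Let $b=1+20\delta$. If $M\ge2b\max\{L,U\}$, then the probability that some candidate survives is at most $o(\epsilon)+e^{-\Omega(K)}$.*

*Proof.* Fix a state $\mathbf x$ satisfying the conclusion of Lemma 5.2. Let $h=\lceil\delta/p\rceil$. Call a candidate *near* if it differs from $\mathbf x$ in fewer than $h$ places, and *far* otherwise.

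For $t\le h$ we have $rt\le(1+o(1))\delta<1$. So a family of subsets of a $t$-set that omits the empty set, or omits all singletons, has mass at most
$$(1+r)^t-rt\le1+\tfrac34(rt)^2\le e^{\delta pt}.\tag{5.1}$$

*Near candidates.* Let $W$ be the support of $\mathbf x-\mathbf z$, and let $t=|W|<h$. As $\mathbf z$ has at most $K$ nonzero entries, at least half of $W$ lies in $S$. There are at most $\sum_{i\le t/2}N^iK^{t-i}\le(2\sqrt{KN})^t$ such sets $W$.

If $\mathbf z$ survives, no pool meets $W$ in exactly one point. By (5.1) and Lemma 5.1, this has probability at most $e^{-(1-\delta)ptM}$. Moreover,
$$(1-\delta)pM\ge(1-\delta)bp(L+U)\ge(1+\delta)\ln(\sqrt{KN}/\epsilon).$$
So some near candidate survives with probability at most $\sum_{t\ge1}\big(2\epsilon(KN)^{-\delta/2}\big)^t=o(\epsilon)$.

*Far candidates.* Fix a $K$-set $T$, and let $s=|S\setminus T|$. Reveal the pools one at a time. Let $V$ be the affine space of vectors supported in $T$ that agree with the observations so far. Call a pool *idle* if it leaves $V$ unchanged.

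Suppose that $V$ currently has dimension $k$ and contains a far candidate $\mathbf z$. The conditional probability $\rho$ that the next pool $R$ is idle satisfies two bounds.

(i) $\rho\le e^{-\delta/2}$. Split the support of $\mathbf x-\mathbf z$ into $D$ and $E$ with $|D|=h$. If $R$ is idle, then $R\cap E$ determines the sum of $\mathbf x-\mathbf z$ over $R\cap D$. A nonzero sum excludes the empty set, and a zero sum excludes all singletons. By (5.1) and Lemma 5.1, $\rho\le e^{-(1-\delta)ph}\le e^{-\delta/2}$.

(ii) $\rho\le e^{9\delta^2-p(s+k)}$. The indicator of an idle pool is orthogonal to $k$ independent directions of $V$, all supported in $T$. So there is a $k$-set $I\subseteq T$, depending only on $V$, such that $R\cap(T\setminus I)$ determines $R\cap I$ whenever $R$ is idle. It then also determines
$$\sum_{i\in R\cap(S\setminus T)}x_i=\sum_{i\in R\cap T}(z_i-x_i).$$
Apply Lemmas 5.1 and 5.2 with $D=I\cup(S\setminus T)$ and $E=T\setminus I$.

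Multiplying (ii) by the $20\delta$-th power of (i) gives
$$\rho^{\,b}\le e^{-\delta^2-ps-pk}.\tag{5.2}$$

Suppose a far candidate supported in $T$ survives. Then every pool that is not idle lowers $\dim V$ by one, so at least $M-K$ pools are idle. Let $n_k$ count the idle pools met at dimension $k$. The numbers $n_1,\dots,n_K$ determine which pools are idle. Summing over these numbers and using (5.2), we bound the probability for this $T$ by
$$e^{-(\delta^2+ps)(M-K)/b}\prod_{k=1}^K\sum_{n\ge0}e^{-pkn/b}.$$
The logarithm of the product is at most $\sum_{i\ge1}\frac1{i(e^{pi/b}-1)}\le 2b/p$. Also,
$$p(M-K)/b\ge p(2L-K)\ge\ln(N\sqrt q/K).$$
The sum of $e^{-ps(M-K)/b}$ over all $T$ is therefore at most
$$\sum_s\binom Ksq^{-s/4}\binom Ns\Big(\frac{Kq^{-1/4}}N\Big)^s\le\big(1+q^{-1/4}\big)^K\Big(1+\frac{Kq^{-1/4}}N\Big)^N\le e^{2Kq^{-1/4}}=e^{O(1/p)}.$$
Finally, $M\ge2K$ and $pM\ge\ln(N/K)\to\infty$. So some far candidate survives with probability at most
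$$\exp\big(-\delta^2(M-K)/b+O(1/p)\big)=e^{-\Omega(M)},$$
which is $e^{-\Omega(K)}$. □

*Remark 5.4* (Fixed field). For fixed $q$ there is no need to track dimensions. The proof of (5.2) with $k=0$ applies to each far candidate separately. Each $T$ supports at most $q^K=e^{O(1/p)}$ candidates, and the last display absorbs this factor.

## 6. Gap analysis at the saturation point

### 6.1. Order-match of the two bounds

**Definition 6.1** (The expressions of [1]). With $H_2$ the binary entropy function,
$$M_{LB}=\frac{NH_2(K/N)+K\log_2(q-1)}{(1-\alpha_K)\log_2q},\qquad M_{UB}=\frac{2K\log_2\frac{eN(q-1)}{2K}+\log_2\frac{2K}\epsilon}{\log_2\frac q{1+(q-1)\alpha_{2K}}}.$$

Part (a) below is [1, Theorem 6.4], together with the exact range of its order claim. Part (b) is the corresponding statement about recovery.

**Theorem 6.2** (Order-matched bounds). *Let Assumption 3.2 hold.*

*(a) If $\ln(2K/\epsilon)=o(K\ln(N/K))$, then $M_{LB}$ and $M_{UB}$ are both $\Theta(L)$, and*
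$$\frac{M_{UB}}{M_{LB}}\sim C(q):=\frac{2(1-q^{-1/2})}{1-\log_q(2-1/q)},\qquad\lim_{q\to\infty}C(q)=2 .$$
*They are $\Theta(K\log_q(N/K))$ if and only if $\ln q=O(\ln(N/K))$, and in particular for every fixed $q$.*

*(b) If $\ln(1/\epsilon)=o(K)$, then*
$$(1-o(1))\max\{L,U/g\}\le M^*\le\big(2+20q^{-1/8}+o(1)\big)\max\{L,U\},$$
*where $g=1$ for $q\ge3$ and $g=2$ for $q=2$. The gap is thus bounded and tends to 2 as $q\to\infty$. Moreover, $M^*=\Theta(K\log_q(N/K))$ if and only if $\ln(Kq/\epsilon)=O(\ln(N/K))$.*

*Proof.* (a) We have $NH_2(K/N)=K\log_2(N/K)+O(K)$ and $K=o(L\log_2q)$. So the two numerators are asymptotic to $L\log_2q$ and $2L\log_2q$. By (3.2), $\alpha_K=q^{-1/2+o(1)}$ and $\alpha_{2K}=q^{-1+o(1)}$. The same holds for the continuous version $\alpha_t=e^{-td^*/N}$ used in [1]. Hence
$$M_{LB}=\frac{(1+o(1))L}{1-q^{-1/2}+o(1)},\qquad M_{UB}=\frac{(2+o(1))L}{1-\log_q(2-1/q)+o(1)} .$$
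The main terms of both denominators are positive for every $q\ge2$ and tend to 1, so they lie between positive absolute constants. All claims now follow, since $L=K\log_q(N/K)+K$.

(b) The lower bound is Theorem 4.2. For the upper bound, fix a small $\gamma>0$ and apply Theorem 5.3 with $\delta=\max\{\gamma,\frac12q^{-1/8}\}$. The error probability is $o(\epsilon)$, and $2b\le2+20q^{-1/8}+40\gamma$. Now let $\gamma\to0$. The last claim follows from
$$L+U=K\log_q(N/K)+K\log_q(K^2q/\epsilon^2).\qquad\square$$

For example, let $K\le N^{1-c}$ for a fixed $c>0$, and let $q$ and $1/\epsilon$ be at most polynomial in $N$. Then the sample complexity in part (b) has the order announced in [1].

### 6.2. Necessity of the corrections

*Remark 6.3* (Differences from [1]).

(i) For $N=K^2$ and $q=2^{\lceil\sqrt K\rceil}$, both expressions are $\Theta(K)$, while $K\log_q(N/K)=o(K)$. So the condition on $q$ in part (a) cannot be omitted.

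(ii) Take $q$ fixed, $K=\lfloor N/\ln N\rfloor$ and $\epsilon=1/K$. Then $M_{UB}=\Theta(K\ln\ln N)$, but Theorem 4.2 gives $M^*=\Omega(K\ln N)$. The discrepancy arises in [1, Theorem 5.7], where the maximum over error weights is placed at $t=2K$. The term $t=1$ of that maximum is already $\Omega(K\log_q(N/\epsilon))$.

(iii) In the notation of [1, (6.9)], our $C(q)$ equals $2/\rho(q)$. The proof there gives $2\rho(q)$, with the ratio inverted. The limit 2 is unaffected.

*Remark 6.4* (Very small error probabilities). When $\ln N=o(K)$, the hypothesis of part (b) excludes no case in which $O(L)$ pools suffice. Indeed, Theorem 4.2 then forces $\ln(1/\epsilon)=O(\ln(Nq))=o(K)$.

For larger $N$, some hypothesis is needed. Fix $q=2^\ell$ with $\ell\ge2$, and take $N=2^{K^2}$ and $\epsilon=\frac12(q-1)^{-K}$. The $0/1$ states have total probability $2\epsilon$ and produce at most $2^M$ observation vectors. So $P_e\le\epsilon$ requires $2^M\ge\frac12\binom NK$. This gives $M^*\ge(\ell-o(1))L$, although $U=o(L)$.

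For fixed $q$, the order $M^*=\Theta(\max\{L,U\})$ holds for every $\epsilon\to0$. To see this, run the proof of Theorem 5.3 with $\delta=\frac12$ and $b=2+4\ln q$, and replace Lemma 5.2 by the trivial mass bound $(1+r)^K\le q$. Inequality (5.2) still holds, and the error probability is $o(\epsilon)+e^{-\Omega(M)}=o(\epsilon)$.

## 7. Numerical evaluation

For $q=2,4,8,16,32,64$, the constant $C(q)$ is approximately $1.41$, $1.68$, $1.85$, $1.97$, $2.05$, $2.10$. It therefore overshoots 2 before converging.

The coverage term matters already at the parameters plotted in [1]. For $N=1000$, $K=150$, $q=64$ and $\epsilon=10^{-3}$, we have $d=14$ and $\lceil M_{UB}\rceil=503$. With that many pools, Lemma 4.1 applies with $\mu=150\cdot0.986^{503}\approx0.125$. Every decoder then has $P_e>0.05$, fifty times the target.

## 8. Conclusions

At the saturation point there must be enough pools to distinguish the states and enough to cover the support. These two requirements give $L$ and $U$. An elementary argument shows that their maximum is sufficient up to a factor tending to 2, with no assumption on the distribution of pooled sums. We have not determined the exact leading constant or addressed efficient decoding.

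## References

1. J.-T. Seong, Finite-field pooling for community state inference: sample complexity bounds at the saturation point, *AIMS Mathematics*, **11** (2026), 18502–18524. https://doi.org/10.3934/math.2026752
2. S. C. Draper, S. Malekpour, Compressed sensing over finite fields, *IEEE International Symposium on Information Theory*, Seoul, 2009.
3. J.-T. Seong, H.-N. Lee, On the compressed measurements over finite fields: sparse or dense sampling, 2012, arXiv:1211.5207.
4. W. Li, F. Bassi, M. Kieffer, Robust Bayesian compressed sensing over finite fields: asymptotic performance analysis, 2014, arXiv:1401.4313.
5. M. Aldridge, O. Johnson, J. Scarlett, Group testing: an information theory perspective, *Found. Trends Commun. Inf. Theory*, **15** (2019), 196–392.
6. J. Scarlett, V. Cevher, Phase transitions in group testing, *ACM-SIAM Symposium on Discrete Algorithms*, 2016, 40–53.
7. A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick, Information-theoretic and algorithmic thresholds for group testing, 2019, arXiv:1902.02202.
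8. H. W. Chung, J. O. Lee, D. Kim, A. O. Hero, Parity queries for binary classification, 2018, arXiv:1809.00901.
9. M. Sipser, D. A. Spielman, Expander codes, *IEEE T. Inform. Theory*, **42** (1996), 1710–1722.
10. A. M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, *J. Combin. Theory Ser. A*, **47** (1988), 124–133.
11. J. Komlós, On the determinant of (0,1) matrices, *Studia Sci. Math. Hungar.*, **2** (1967), 7–21.
12. H. H. Nguyen, E. Paquette, Surjectivity of near square random matrices, 2018, arXiv:1802.00001.
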